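\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}
\def\tr{\mathop{\rm tr}}
\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\FF{{\mathcal F}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{Linear and nonlinear stabilization of multi-input systems with variable delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much variation in the input delays of an unstable linear system can state feedback withstand? We consider stabilizable systems with $m$ inputs, $n$ unstable poles and no pole on the imaginary axis. Each input has its own delay, which varies in $[T,T+h]$ with no restriction on its rate. A linear predictor gives $L_2$ and BIBO stability for $h<1/\gamma$, where $\gamma$ is the optimal scaled small-gain bound, computable from one matrix inequality. We prove converses, for BIBO stability uniform in the delays. For every $T\ge0$, no causal controller improves on $1/\gamma$ by more than a factor $O(\log^2(nN))$, where $N$ is $m$ times a time--bandwidth product. If $T$ is long enough, in an explicit sense, the factor is at most $180\sqrt{\log N}$, and for linear controllers it is at most $33$, whatever $m$ and $n$ may be. An example shows that the order $\sqrt{\log N}$ is attained, and that for long delays nonlinear feedback can tolerate $c\sqrt m$ times as much variation as any linear feedback.
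\end{abstract}

\section{Introduction and notation}

Commands sent over a network arrive with delays which change with time and differ from one actuator to another. Stability is usually guaranteed by comparison with a fixed-delay system, using the small-gain theorem \cite{KL,FS,KR}. Bonnet and Partington \cite{BP} obtained $L_2$ and BIBO conditions of this kind for feedback loops around retarded systems, and BIBO conditions for neutral ones. Karafyllis and Krstic \cite{KK} gave margins for predictor feedback, and \cite{TTSP} contains a recent design method. These are all sufficient conditions. They leave open whether a finer analysis, or a quite different controller, would permit much larger variations.

More is known for an uncertain \emph{constant} delay. Middleton and Miller \cite{MM} bounded the margin attainable by linear time-invariant control. Lower bounds by analytic interpolation appear in \cite{QZC,RKL}, and those of \cite{QZC} extend to multivariable plants and varying delays. However, periodic controllers can tolerate arbitrarily large constant delays \cite{MD}, so a limit valid for all controllers has to come from the variation. In general robust control, the scaled small-gain test is exact for arbitrary time-varying dynamic perturbations \cite{Sh}, and nonlinear controllers can outperform linear ones against time-varying parameters \cite{BM}. A delay is a very special perturbation, and neither result settles the matter for it.

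Here we compare the small-gain margin $1/\gamma$ of a multi-input plant with the true margins $h_{\rm lin}$ and $h_{\rm all}$, attainable by linear and by arbitrary causal state feedback. The delays of the inputs vary separately in $[T,T+h]$, at any rate, and there are no poles on the imaginary axis. With the quantities defined in Section~\ref{sec:class}, we show that
\[
1\le \gamma h_{\rm lin}\le\gamma h_{\rm all}\le C\log^2(nN)\qquad\hbox{for every }T\ge0,
\]
where $C$ is an absolute constant, and that for sufficiently long $T$
\[
\gamma h_{\rm lin}\le33,\qquad \gamma h_{\rm all}\le180\sqrt{\log N}.
\]
Thus one matrix inequality determines what any feedback can achieve, up to logarithmic factors. The last logarithm cannot be removed: there are plants with $m$ inputs and $4m$ states for which $h_{\rm all}\ge c\sqrt m\,h_{\rm lin}$ when $T$ is large.

The lower bound is standard $H_\infty$ design. The contribution lies in the upper bounds and the example, and several borrowed ideas enter their proofs. For linear controllers we combine extremal norms, in the manner of Rota and Strang \cite{RS}, with Grothendieck's inequality. Related passages from signs to Hilbert space vectors occur in \cite{BN,KLW}. For general controllers we construct random delays and an adjoint process against which every command has zero mean effect. This is an analogue of the martingale criterion for absence of arbitrage under transaction costs \cite{JK}.

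Section~\ref{sec:class} sets up the problem. Section~\ref{sec:stab} gives the lower bound and introduces the delays used in the converses, which are proved in Section~\ref{sec:conv}. The example occupies Section~\ref{sec:ex}.

\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For signals, $\|\cdot\|_\infty$ is the supremum over all times. Inequalities between symmetric matrices refer to their quadratic forms, and $|z|_P=(z^\top Pz)^{1/2}$ for $P\ge0$. The letters $C$ and $c$ stand for positive absolute constants, which may change from line to line.

\section{The class of systems studied}\label{sec:class}

The plant is
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+\sum_{j=1}^mB_ju_j(t-\sigma_j(t))+f(t),\qquad T\le\sigma_j(t)\le T+h,\qquad(t>0).
\end{equation}
Here $x(t)\in\RR^n$, the scalar inputs $u_j$ vanish for $t<0$, the delays $\sigma_j$ are Borel functions, and $f$ is a disturbance. Let $B$ be the matrix with columns $B_j$.

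\medskip
\noindent{\bf Hypothesis (H):} the eigenvalues $p_1,\dots,p_n$ of $A$ have positive real parts, and $(A,B)$ is controllable.
\medskip

This is assumed from now on; see Remark~\ref{rem:general} for plants with stable modes.

A \emph{controller} is any rule which determines $u(t)$ from the restrictions of $x$ and $\sigma$ to $[0,t]$, and for which the closed loop has a unique solution with $u$ Borel and locally bounded. It may therefore be nonlinear or adaptive, and it may measure the delays that have occurred so far. It is \emph{linear} if $u=Kx$, where $K$ is a causal linear map on continuous functions, possibly time-varying but independent of $\sigma$. A controller \emph{tolerates} $h$ if there is a constant $M_\infty$ such that
\[
\|x\|_\infty+\|u\|_\infty\le M_\infty\,(|x(0)|+\|f\|_\infty)
\]
for all $x(0)$, all bounded $f$ and all the delays allowed in (\ref{eq:plant}).

Each input has a Gramian, and we weight these by a vector $d$ with positive entries:
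\[
X_j=\int_0^\infty e^{-tA}B_jB_j^\top e^{-tA^\top}dt,\qquad X_d=\sum_jd_jX_j>0 .
\]
For a real matrix $S$ put $\|S\|_d=\|X_d^{-1/2}SX_d^{1/2}\|$ and $\mu(S)=\inf_d\|S\|_d$. Thus $\mu(S)<b$ exactly when the inequality $\sum_jd_j(b^2X_j-SX_jS^\top)>0$, which is linear in $d$, has a solution. The results involve the following quantities.

\medskip
\begin{tabular}{lll}
$h_{\rm all}$&:&the supremum of the $h$ tolerated by some controller\\
$h_{\rm lin}$&:&the supremum of the $h$ tolerated by some linear controller\\
$\gamma$&:&$\mu(Ae^{TA})$\\
$a$&:&the bandwidth $\max_i|\Im p_i|+2\sum_i\Re p_i$\\
$N$&:&$8m(1+aT)$
\end{tabular}
\medskip

Since a norm dominates the spectral radius,
\begin{equation}\label{eq:spec}
\gamma\ge\max_i|p_i|e^{T\Re p_i}.
\end{equation}
Call a seminorm $|\cdot|_P$ \emph{admissible} if $P=\int_0^\infty e^{-tA^\top}Qe^{-tA}dt$ with $Q\ge0$, $Q\ne0$. Then $e^{-tA}$ is a contraction for $|\cdot|_P$ when $t\ge0$, so $\ker P$ is invariant under $A$. Moreover,
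\begin{equation}\label{eq:trace}
|SB_j|_P^2=\tr(QSX_jS^\top)\qquad\hbox{whenever $S$ commutes with $A$.}
\end{equation}

\begin{proposition}\label{prop:basic}
1) For every $d$ and $t\ge0$ we have $\|e^{-tA}\|_d\le1$ and $\|A\|_d\le a$. Also $|ASB_j|_P\le a|SB_j|_P$ if $|\cdot|_P$ is admissible and $S$ commutes with $A$.

\noindent 2) If $S$ commutes with $A$, then $\mu(S)$ is the largest number $b$ for which some admissible seminorm satisfies $|SB_j|_P\ge b|B_j|_P$ for all $j$.

\noindent 3) If $0<\Delta\|A\|_d\le\frac12$, then $\Delta\|Ae^{TA}\|_d\le\frac32\|e^{TA}(I-e^{-\Delta A})\|_d$.
\end{proposition}

\begin{proof}
1) We have $AX_d+X_dA^\top=\sum d_jB_jB_j^\top$. Hence $\hat A=X_d^{-1/2}AX_d^{1/2}$ satisfies $\hat A+\hat A^\top\ge0$, which gives the first bound. In a Schur basis $\hat A=i\,{\rm diag}(\Im p_k)+U$, where $U$ is triangular with real diagonal. Using the Hilbert--Schmidt norm,
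\[
\|U\|\le\|U+U^*\|_{HS}\le\tr(U+U^*)=2\sum_k\Re p_k .
\]
So $AX_dA^\top\le a^2X_d$ for all $d$. In the limit $AX_jA^\top\le a^2X_j$, and (\ref{eq:trace}) gives the last assertion.

2) For $b=\mu(S)$, the convex cone of matrices $\sum d_j(b^2X_j-SX_jS^\top)$ contains no positive definite matrix. By separation there is a nonzero $Q\ge0$ with $\tr Q(b^2X_j-SX_jS^\top)\le0$ for every $j$. By (\ref{eq:trace}), these are the required inequalities. Conversely, they imply $\tr(QSX_dS^\top)\ge b^2\tr(QX_d)$, and so $\|S\|_d\ge b$ for every $d$.

3) Write $I-e^{-\Delta A}=\Delta AE$, with $E$ given by the power series. Then $\|E-I\|_d\le2(e^{1/2}-\frac32)<\frac13$, so $\|E^{-1}\|_d\le\frac32$.
\end{proof}

\begin{remark}\label{rem:general}
Consider an unstable, stabilizable plant with no poles on the imaginary axis, either finite-dimensional or of retarded type with fixed state delays. It splits into an exponentially stable part and a finite-dimensional part satisfying (H) \cite[Chap.~7]{HV}. The results apply to it, with all quantities computed from the second part. Indeed, the controller of Theorem~\ref{thm:lower} uses that part alone, and the converses use only its equation and the causality (in Theorem~\ref{thm:lin}, also the linearity) of the rest of the loop.
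\end{remark}

\section{Stability analysis}\label{sec:stab}

\subsection{The special case of predictor feedback}

\begin{theorem}\label{thm:lower}
If $h\gamma<1$, then a linear time-invariant controller tolerates $h$. It also gives a finite $L_2$ gain from $f$ to $(x,u)$, uniformly in the delays. In particular $h_{\rm all}\ge h_{\rm lin}\ge1/\gamma$.
\end{theorem}

\begin{proof}
Choose $d$ and $b$ with $\|Ae^{TA}\|_d<b<1/h$. After rescaling the inputs we may take all $d_j=1$. For $\epsilon>0$ let $M=(A+\epsilon I)e^{TA}$, and let $X$ solve $(A+\epsilon I)X+X(A+\epsilon I)^\top=BB^\top$. Fix $\epsilon$ so small that
\[
Y:=X-b^{-2}MXM^\top>0\qquad\hbox{and}\qquad b^2h^2e^{\epsilon(T+h)}\le1 .
\]
The controller is $\dot u=-\epsilon u+v$, $u(0)=0$, where $v=-B^\top Y^{-1}\eta$ and
\[
\eta(t)=(A+\epsilon I)\Big(e^{TA}x(t)+\int_{t-T}^te^{(t-s)A}Bu(s)\,ds\Big)+Bu(t).
\]
Put $w_j(t)=u_j(t-\sigma_j(t))-u_j(t-T)$. Then
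\[
\dot\eta=A\eta+Bv+M(Bw+f),\qquad |w(t)|^2\le h\int_T^{T+h}|\dot u(t-r)|^2dr .
\]
Since $(A+\epsilon I)Y+Y(A+\epsilon I)^\top=BB^\top-b^{-2}MBB^\top M^\top$, completing squares shows that $V=\eta^\top Y^{-1}\eta$ satisfies
\begin{equation}\label{eq:diss}
\dot V+\epsilon V\le-|v|^2+b^2|w|^2+b_0|f|^2
\end{equation}
for some constant $b_0$. Also $|v|^2=|\dot u|^2+\epsilon^2|u|^2+\epsilon\frac d{dt}|u|^2$. Therefore
\[
W=V+\epsilon|u|^2+b^2h\int_T^{T+h}\!\!\int_{t-r}^te^{\epsilon(s+r-t)}|\dot u(s)|^2ds\,dr
\]
satisfies $\dot W\le-\epsilon W+b_0|f|^2$. This bounds $\eta$ and $u$, and hence $x$, in both $L_\infty$ and $L_2$.
\end{proof}

\begin{remark}
The number $\gamma$ is the best possible scaled small-gain bound. Suppose that a signal $w\in L_2$ is added to $u(t-T)$ in a stable loop starting from rest. Boundedness of $x$ forces $\int_0^\infty e^{-tA}B\dot u\,dt=-Ae^{TA}\int_0^\infty e^{-tA}Bw\,dt$. So the gain from $w$ to $\dot u$, in the norm $(\sum\|w_j\|_2^2/d_j)^{1/2}$, is at least $\|Ae^{TA}\|_d$. By (\ref{eq:diss}) this value can be approached.
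\end{remark}

\subsection{The general loop under sawtooth delays}\label{sec:saw}

Let $T>0$ and $0<\Delta\le h/2$. Put
\[
\Phi=e^{-\Delta A},\qquad L=\lceil T/\Delta\rceil,\qquad B^\pm=\tfrac12(I\pm\Phi)B,\qquad g=\tfrac12\,\mu\big(e^{TA}(I-\Phi)\big),
\]
and let $B_j^\pm$ be the columns of $B^\pm$. Given signs $\delta_{kj}=\pm1$ for $k\ge0$, take $\sigma_j=T$ on $[0,T)$, and on $I_k=[T+k\Delta,T+(k+1)\Delta)$ take
\[
t-\sigma_j(t)=k\Delta\quad\hbox{if }\delta_{kj}=1,\qquad t-\sigma_j(t)=(k-1)\Delta\quad\hbox{if }\delta_{kj}=-1 .
\]
These delays lie in $[T,T+h]$. They describe a network which samples each command and delivers each sample on time or one period late.

Write $u_k=u(k\Delta)\in\RR^m$, $v_k=u_k-u_{k-1}$ and $\delta_k={\rm diag}(\delta_{k1},\dots,\delta_{km})$. On $I_k$ the plant receives the constant input
\begin{equation}\label{eq:y}
y_k=\tfrac12(u_k+u_{k-1}+w_k),
\end{equation}
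with $w_k=\delta_kv_k$. Since $I_l$ meets $[0,k\Delta]$ only if $l\le k-L$, \emph{the vectors $u_k$ and $v_k$ depend only on the $\delta_l$ with $l\le k-L$}, whatever the controller.

When $f=0$, the function $Ax(t)+By_k$ solves $\dot\eta=A\eta$ on $I_k$. It follows, for any sequence $w_k$ in (\ref{eq:y}), that $\zeta_k=Ax(T+k\Delta)+Bu_{k-1}$ satisfies
\begin{equation}\label{eq:rec}
\Phi\zeta_{k+1}=\zeta_k+B^+v_k+B^-w_k,\qquad\zeta_0=Ae^{TA}x(0).
\end{equation}

\begin{proposition}\label{prop:cert}
1) There are an admissible seminorm and numbers $c_j\ge0$, not all zero, such that
\begin{equation}\label{eq:cert}
|B_j^-|_P\ge gc_j,\qquad|\Phi^LB_j^\pm|_P\le c_j ,
\end{equation}
and $B_j\in\ker P$ if $c_j=0$. The matrix $R=(P-\Phi^\top P\Phi)^{1/2}$ satisfies
\begin{equation}\label{eq:R}
\sum_{i=0}^{k-1}|R\Phi^iz|^2=|z|_P^2-|\Phi^kz|_P^2\qquad(z\in\RR^n,\ k\ge1).
\end{equation}
2) If $ha\le1$ and $\Delta=h/2$, then $h\gamma\le6g$.
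\end{proposition}

\begin{proof}
1) Apply Proposition~\ref{prop:basic}(2) to $S=\frac12e^{TA}(I-\Phi)$, obtaining a seminorm $|\cdot|_{P_0}$. Put $|z|_P=|e^{TA}z|_{P_0}$ and $c_j=|B_j|_{P_0}=|e^{-TA}B_j|_P$. The $c_j$ do not all vanish, by (\ref{eq:trace}) and controllability. The second inequality in (\ref{eq:cert}) holds because $L\Delta\ge T$. The assertion about $\ker P$ follows from its invariance, and the sum in (\ref{eq:R}) telescopes.

2) This follows from parts 1) and 3) of Proposition~\ref{prop:basic}.
\end{proof}

\section{Stabilization properties}\label{sec:conv}

\subsection{The case of linear controllers}

A norm on $\RR^k$ is a \emph{lattice norm} if it does not increase when the moduli of the coordinates are decreased. Its dual is then a lattice norm too. We use Krivine's form of Grothendieck's inequality \cite[Theorem 1.f.14]{LT}: if a real matrix $G$ is a contraction from one lattice norm to another, then
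\begin{equation}\label{eq:KG}
\Big\|\Big(\sum_r|Gz_r|^2\Big)^{1/2}\Big\|\le K_G\Big\|\Big(\sum_r|z_r|^2\Big)^{1/2}\Big\|
\end{equation}
for all vectors $z_r$. Here the moduli and square roots are taken coordinatewise, and $K_G<1.783$ \cite{Kr}.

\begin{theorem}\label{thm:lin}
Suppose that $\gamma>33a$ and that $e^{-TA}X_je^{-TA^\top}\le\frac14X_j$ for every $j$. Then
\[
1/\gamma\le h_{\rm lin}\le33/\gamma .
\]
\end{theorem}

Both hypotheses hold for all large $T$, by (\ref{eq:spec}) and because the range of $X_j$ is invariant under $A$.

\begin{proof}
Suppose that a linear controller tolerates some $h>33/\gamma$. We may decrease $h$ so that also $ha\le1$. Take $\Delta=h/2$ in Section~\ref{sec:saw}. We shall prove that $g\le3K_G$, which gives the contradiction $h\gamma\le18K_G<33$.

\emph{The nominal loop.} Close the loop through (\ref{eq:y}) with $x(0)=0$, regarding $w$ as a free input. Then $v=Fw$ for an infinite matrix $F$, whose entry $F_{kj',lj}$ vanishes unless $k\ge l+L$. If $w=\delta v+e$, then
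\begin{equation}\label{eq:neumann}
v=Fe+F\delta Fe+F\delta F\delta Fe+\cdots,
\end{equation}
the sum being finite in each coordinate. For $\delta_{kj}=\pm1$ this is the system (\ref{eq:plant}) with $f=\frac12Be_k$ on $I_k$. So $x$, $u$ and $v$ are bounded by a fixed multiple of $\|e\|_\infty$. They are affine in each $\delta_{kj}$ separately, and hence the same bound holds for all $\delta_{kj}\in[-1,1]$. Taking $\delta=0$ and a unit impulse for $e$, and summing (\ref{eq:rec}) with $\zeta$ bounded, we obtain
\begin{equation}\label{eq:interp}
\sum_{k,j'}F_{kj',lj}\,\Phi^{k-l}B_{j'}^+=-B_j^-\qquad\hbox{for all }l,j .
\end{equation}

\emph{Extremal norms.} Let $J_i=\{(k,j):iL\le k<(i+1)L,\ 1\le j\le m\}$, and let $F^{i',i}$ be the block of $F$ from $J_i$ to $J_{i'}$. It vanishes unless $i'>i$. For $w\in\RR^{J_i}$ define
\[
\|w\|_{(i)}=\sup\big\|D_rF^{i_r,i_{r-1}}D_{r-1}\cdots D_1F^{i_1,i_0}D_0w\big\|_{\ell_\infty},
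\]
the supremum being over $r\ge0$, indices $i=i_0<i_1<\dots<i_r$, and diagonal matrices $D_s$ with entries in $[-1,1]$.

This is finite. Indeed, in (\ref{eq:neumann}) take $e=D_0w$, and $\delta=\epsilon_sD_s$ on $J_{i_s}$ for $0<s<r$, with $\delta=0$ elsewhere. The product above is the average, over all signs $\epsilon_s$, of $\epsilon_1\cdots\epsilon_{r-1}D_r(v|_{J_{i_r}})$.

By construction $\|\cdot\|_{(i)}$ is a lattice norm, it dominates the $\ell_\infty$ norm, and $\|F^{i',i}w\|_{(i')}\le\|w\|_{(i)}$. So the transposed blocks are contractions for the dual norms $\|\cdot\|_{(i)}^*$, and these are dominated by the $\ell_1$ norm.

\emph{Vector-valued test signals.} Fix $i$. For $(k,j)\in J_{i+s}$ with $s\ge1$, define $Y_{kj}\in\ell_2({\mathbb Z};\RR^n)$ by
\[
Y_{kj}(r)=R\Phi^{k-r}B_j^+\quad\hbox{if $r\le k-L$ and $r<(i+1)L$},
\]
and $Y_{kj}(r)=0$ otherwise. Only exponents $k-r\ge\max(1,s-1)L$ occur. The second hypothesis and (\ref{eq:trace}) give $|\Phi^LSB_j|_P\le\frac12|SB_j|_P$ when $S$ commutes with $A$. Hence, by (\ref{eq:cert}) and (\ref{eq:R}),
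\[
\|Y_{kj}\|\le\beta_sc_j,\qquad\hbox{where}\quad\beta_s=\min(1,2^{2-s}),\quad\sum_{s\ge1}\beta_s=3 .
\]
If $(l,j)\in J_i$ and $r\le l$, then (\ref{eq:interp}) gives $\sum_{k,j'}F_{kj',lj}Y_{kj'}(r)=-R\Phi^{l-r}B_j^-$. Taking the $\ell_2$ norm over $r\le l$, we find that
\[
gc_j\le|B_j^-|_P\le\sum_{s\ge1}\Big\|\sum_{(k,j')\in J_{i+s}}F_{kj',lj}Y_{kj'}\Big\|\qquad\hbox{for all }(l,j)\in J_i .
\]
Let $\lambda_i$ be the norm $\|\cdot\|_{(i)}^*$ of the vector $(c_j)_{(l,j)\in J_i}$. Apply this norm to the last inequality, and use (\ref{eq:KG}) for each transposed block. We obtain
\[
g\lambda_i\le K_G\sum_{s\ge1}\beta_s\lambda_{i+s}.
\]
Since $0<\sup_i\lambda_i\le L\sum_jc_j$, it follows that $g\le3K_G$.
\end{proof}

\subsection{The case of general controllers}

\begin{proposition}\label{prop:main}
If $T>0$ and some controller tolerates $h$, then $g\le30\sqrt{\log N}$ for every $\Delta\in(0,h/2]$.
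\end{proposition}

\begin{proof}
Put $q=\log N\ge2$ and suppose that $g>30\sqrt q$. With the notation of Proposition~\ref{prop:cert}, let
\[
z_j=\Phi^LB_j^+,\qquad[\xi]=\max_{j:\,c_j>0}|\xi^\top z_j|/c_j .
\]
Take a nonzero vector $\xi_{-L}\perp\ker P$, and independent random vectors $\epsilon_k$, uniform on $\{-1,1\}^n$. For $k>-L$ define
\[
\xi_k=\Phi^\top\xi_{k-1}+s_kR\epsilon_k,\qquad s_k=\frac2g\max_{k-L\le i<k}[\xi_i],
\]
where indices below $-L$ are ignored. Every $\xi_k$ is orthogonal to $\ker P$. The signs $\delta_k$ will be drawn after $\epsilon_k$ and before $\epsilon_{k+1}$. Let $\FF_k$ be the finite $\sigma$-field generated by the $\epsilon_l$ and $\delta_l$ with $l\le k$.

\emph{Step 1: choice of the delays.} We claim that, for $k\ge0$ and every $j$,
\begin{equation}\label{eq:dom}
\EE\big(|\xi_k^\top B_j^-|\;\big|\;\FF_{k-L}\big)\ge|\xi_{k-L}^\top z_j| .
\end{equation}
Both sides vanish if $c_j=0$. Otherwise write
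\[
\xi_k^\top B_j^-=\xi_{k-L}^\top\Phi^LB_j^-+\sum_{l=k-L+1}^ks_l\,\epsilon_l^\top R\Phi^{k-l}B_j^- .
\]
Each $s_l$ here is $\FF_{l-1}$-measurable and is at least $s=2[\xi_{k-L}]/g$. Replace $s_k,s_{k-1},\dots$ by $s$, in that order. At each stage the expected modulus, given $\FF_{l-1}$, is an even convex function of the coefficient being replaced, so it does not increase. By symmetry, neither does it increase when the first term is then dropped.

Khintchine's inequality states that a sum of independent signs with real coefficients $b_i$ has expected modulus at least $(\frac12\sum b_i^2)^{1/2}$ \cite{Sz}. By (\ref{eq:R}) and (\ref{eq:cert}), the left side of (\ref{eq:dom}) is therefore at least
\[
\frac s{\sqrt2}\big(|B_j^-|_P^2-|\Phi^LB_j^-|_P^2\big)^{1/2}\ge sc_j\sqrt{\frac{g^2-1}2}\ge c_j[\xi_{k-L}] .
\]
This proves the claim.

Let $\theta_{kj}\in[-1,1]$ be $-\xi_{k-L}^\top z_j$ divided by the left side of (\ref{eq:dom}), with $0/0=0$. Given $\FF_{k-1}$ and $\epsilon_k$, draw $\delta_{kj}=\pm1$ with mean $\theta_{kj}\,{\rm sign}(\xi_k^\top B_j^-)$. Since $\EE(\xi_k^\top B_j^+\mid\FF_{k-L})=\xi_{k-L}^\top z_j$, we have
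\[
\EE\big(\xi_k^\top(B_j^++\delta_{kj}B_j^-)\;\big|\;\FF_{k-L}\big)=0 .
\]
Run the controller with these delays and $f=0$. Then $v_k$ is $\FF_{k-L}$-measurable and $\zeta_{k+1}$ is $\FF_k$-measurable. So (\ref{eq:rec}) gives
\begin{equation}\label{eq:inv}
\EE\,\xi_{k+1}^\top\zeta_{k+1}=\EE\,\xi_k^\top\Phi\zeta_{k+1}=\EE\,\xi_k^\top\zeta_k=\dots=\xi_{-L}^\top\Phi^LAe^{TA}x(0).
\end{equation}
Choose $x(0)$ so that the right side is not zero. The $\zeta_k$ are uniformly bounded, so a contradiction will follow once we show that $\EE|\xi_k|\to0$.

\emph{Step 2: a bound for $s_k$.} Let $\|\cdot\|_q$ be the $L_q$ norm of a random variable, and put
\[
\rho_i=\sup\{\|\xi_i^\top z\|_q:|z|_P\le1\}<\infty .
\]
Since $(L-1)\Delta<T$, the indices $k-L\le i<k$ can be divided into at most $1+aT$ groups, each spanning a time of at most $1/a$. Let $i_1$ be the last index of a group. For $i$ in that group,
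\[
\xi_i^\top z_j=\EE\big(\xi_{i_1}^\top e^{(i_1-i)\Delta A}z_j\;\big|\;\FF_i\big),
\]
and therefore
\[
|\xi_i^\top z_j|\le\EE(Z\mid\FF_i),\qquad\hbox{where}\quad Z=\sum_{r\ge0}\frac{|\xi_{i_1}^\top A^rz_j|}{a^r\,r!}.
\]
Proposition~\ref{prop:basic}(1) gives $|A^rz_j|_P\le a^rc_j$, so $\|Z\|_q\le e\,c_j\rho_{i_1}$. By Doob's maximal inequality, the maximum of $|\xi_i^\top z_j|/c_j$ over the group has $L_q$ norm at most $2e\rho_{i_1}$. There are at most $N$ pairs consisting of an input and a group, and $N^{1/q}=e$. Hence
\begin{equation}\label{eq:s}
\sqrt q\,\|s_k\|_q\le\vartheta\max_{k-L\le i<k}\rho_i,\qquad\vartheta=\frac{4e^2\sqrt q}g<1 .
\end{equation}

\emph{Step 3: decay.} If $\epsilon$ is a sign independent of $(U,V)$, then
\[
\|U+\epsilon V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2 .
\]
This is the two-point inequality of \cite{Bo} followed by Minkowski's inequality in $L_{q/2}$. Apply it to one coordinate of one $\epsilon_l$ at a time, and use (\ref{eq:R}). For $i>i_0$ this gives
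\[
\|\xi_i^\top z\|_q^2\le\rho_{i_0}^2|\Phi^{i-i_0}z|_P^2+q\max_{i_0<l\le i}\|s_l\|_q^2\,\big(|z|_P^2-|\Phi^{i-i_0}z|_P^2\big).
\]
With $i_0=-L$ and (\ref{eq:s}), induction shows that $\rho_i\le\rho_{-L}$ for all $i$. Next, $|\Phi^iz|_P\to0$ uniformly for $|z|_P\le1$. Letting $i\to\infty$ and then $i_0\to\infty$, we obtain $\limsup\rho_i\le\vartheta\limsup\rho_i$. Thus $\rho_i\to0$ and $\EE|\xi_i|\to0$, contradicting (\ref{eq:inv}).
\end{proof}

When $T$ is short, $h$ may be much larger than $1/a$, and we need a better estimate than $\|A\|_d\le a$.

\begin{proposition}\label{prop:markov}
Let $\kappa\ge1$, and let $S$ be an $n\times n$ matrix such that $S+S^*\ge0$, $\|e^S\|\le e^\kappa$, and $|\Im p|\le\kappa$ for every eigenvalue $p$. Then $\|S\|\le900\,\kappa^2\log_2(2n)$.
\end{proposition}

\begin{proof}
For $t\ge0$ we have $|z|\le|e^{tS}z|\le e^{\kappa(1+t)}|z|$. So the Hilbert norm given by $|z|_*^2=4\kappa\int_0^\infty|e^{tS}z|^2e^{-4\kappa t}dt$ satisfies $|z|\le|z|_*\le\sqrt2e^\kappa|z|$. Integration by parts gives
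\[
2\Re\langle Sz,z\rangle_*=4\kappa(|z|_*^2-|z|^2)\in[0,4\kappa|z|_*^2].
\]
Write $S$ in a Schur basis for the new norm. Its diagonal has norm at most $2\kappa$. The remainder is the strictly upper triangular part of a matrix of norm at most $4\kappa$. By repeated bisection of the index set, this part is a sum of $\lceil\log_2n\rceil$ direct sums of submatrices. So $S$ has new norm at most $r=6\kappa\log_2(2n)$, and $\|S^k\|\le\sqrt2e^\kappa r^k$ for all $k$.

Let $\Pi(t)$ be the Taylor polynomial of $e^{-tS}$ of degree $D=\lceil5\kappa\rceil$. On $[0,\kappa/r]$ the error is at most
\[
\sqrt2e^\kappa\sum_{k>D}\kappa^k/k!\le\sqrt2e^{\kappa+e\kappa-D}\le1,
\]
so $\|\Pi(t)\|\le2$ there. Markov's inequality bounds the derivative of a polynomial of degree $D$, on an interval of length $\ell$, by $2D^2/\ell$ times its maximum modulus. Applying it to $\langle\Pi(t)z,z'\rangle$ gives $\|S\|=\|\Pi'(0)\|\le4D^2r/\kappa\le864\,\kappa^2\log_2(2n)$.
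\end{proof}

\begin{theorem}\label{thm:all}
1) If $\gamma>180\,a\sqrt{\log N}$, as is the case for all large $T$, then
\[
1/\gamma\le h_{\rm all}\le180\sqrt{\log N}/\gamma .
\]
2) There is an absolute constant $C$ such that, for every plant satisfying (H) and every $T\ge0$,
\[
1/\gamma\le h_{\rm all}\le C\log^2(nN)/\gamma .
\]
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}.

1) Here $T>0$, since $\mu(A)\le a$. If the bound failed, some $h$ with $180\sqrt{\log N}/\gamma<h\le1/a$ would be tolerated. This contradicts Propositions~\ref{prop:cert}(2) and~\ref{prop:main}.

2) Suppose that a controller tolerates $h$. It then copes with all delays in $[T',T'+h/2]$, where $T'=T+h/2>0$. We apply Section~\ref{sec:saw} and Proposition~\ref{prop:main} to this interval, so that any $\Delta\le h/4$ is allowed.

First we show that $h|\Im p|<4\pi$ for every eigenvalue $p$. If not, take $\Delta=\pi/|\Im p|$ and a nonzero complex vector with $\xi^\top A=p\xi^\top$. Then $\xi^\top\Phi=\phi\xi^\top$ with $-1<\phi<0$. Let the $\delta_{kj}$ be independent signs with mean $-(1+\phi)/(1-\phi)$. By (\ref{eq:rec}), $\EE\,\xi^\top\zeta_k=\phi^{-k}\xi^\top\zeta_0$, which is unbounded for suitable $x(0)$. This is impossible.

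Now put
\[
\Lambda=\log\big(8mn(1+aT')\big),\qquad J=\lceil C_1\Lambda^{3/2}\rceil,\qquad\Delta=\frac h{2J},
\]
where $C_1\ge2$ is to be chosen. Proposition~\ref{prop:main} provides a $d$ with $\|e^{T'A}(I-\Phi)\|_d\le61\sqrt\Lambda$. Since $\|e^{-tA}\|_d\le1$ for $t\ge0$,
\[
\|e^{hA/2}-I\|_d=\Big\|e^{hA/2}(I-\Phi)\sum_{i=0}^{J-1}\Phi^i\Big\|_d\le61J\sqrt\Lambda .
\]
Apply Proposition~\ref{prop:markov} to $S=\frac h2X_d^{-1/2}AX_d^{1/2}$, with $\kappa=2\pi+\log(1+61J\sqrt\Lambda)$. As $\log_2(2n)\le2\Lambda$, we obtain
\[
\Delta\|A\|_d=\|S\|/J\le1800\,\kappa^2/(C_1\sqrt\Lambda).
\]
We have $\kappa^2\le C(\log^2C_1+\sqrt\Lambda)$, so the right side is at most $\frac12$ if $C_1$ is a large enough absolute constant. Proposition~\ref{prop:basic}(3) then gives $\Delta\gamma\le\Delta\|Ae^{T'A}\|_d\le92\sqrt\Lambda$. Thus $h\gamma\le C\Lambda^2$.

Finally, $a\le3n\gamma$ by (\ref{eq:spec}), and so $\Lambda\le2\log(nN)+\log(1+h\gamma)$. Hence
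\[
h\gamma\le C\log^2(nN)+C\log^2(1+h\gamma),
\]
which implies the stated bound.
\end{proof}

\begin{remark}
The numerical constants have not been optimized, and the exponent $2$ in part 2) is not claimed to be sharp. We do not know whether Theorem~\ref{thm:lin} holds, with some absolute constant, for short $T$. The converses do not cover delays with a prescribed two-sided rate bound, or a single delay common to several inputs.
\end{remark}

\section{Example}\label{sec:ex}

Let $\omega=3^{m+1}$, and for $1\le\nu\le m$ let $\omega_\nu=\omega+3^\nu$ and $p_\nu=1+i\omega_\nu$. Consider the plant with complex coordinates $\alpha_\nu,\beta_\nu$ and real inputs given by
\begin{equation}\label{eq:ex}
\dot\alpha_\nu=p_\nu\alpha_\nu+\beta_\nu+\sum_{j=1}^mu_j(t-\sigma_j(t)),\qquad
\dot\beta_\nu=p_\nu\beta_\nu+u_\nu(t-\sigma_\nu(t)).
\end{equation}
As a real system it has order $n=4m$. Its left eigenvectors are the coordinates $\beta_\nu$ and their conjugates, so it satisfies (H).

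\begin{theorem}\label{thm:ex}
There is an absolute constant $c>0$ such that the plant (\ref{eq:ex}) has the following properties.

\noindent 1) If $T\ge m$, then $h_{\rm all}\ge c\sqrt m/\gamma$.

\noindent 2) For each $m$ and all sufficiently large $T$, we have $h_{\rm all}\ge c\sqrt m\,h_{\rm lin}$.

\noindent 3) If $T=m$ and $m$ is large, then Theorem~\ref{thm:all}(1) applies and $h_{\rm all}\ge c\sqrt{\log N}/\gamma$.
\end{theorem}

\begin{proof}
1) In view of Theorem~\ref{thm:lower}, we may suppose that $m$ exceeds any given absolute constant.

\emph{A lower bound for $\gamma$.} Use the admissible seminorm for which $Q$ is the form $\sum|\alpha_\nu|^2$. The coordinate $\alpha_\nu$ of $e^{tA}B_j$ is $e^{p_\nu t}$ if $\nu\ne j$, and $(1+t)e^{p_jt}$ if $\nu=j$. So $|B_j|_P^2=\frac{m-1}2+\frac14\le\frac m2$, whereas
\[
|Ae^{TA}B_j|_P^2\ge\int_0^1e^{2(T-t)}|p_j(1+T-t)+1|^2dt\ge\tfrac12(1-e^{-2})\,\omega^2T^2e^{2T}.
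\]
Proposition~\ref{prop:basic}(2) gives
\begin{equation}\label{eq:exgamma}
\gamma\ge\frac{\omega Te^T}{2\sqrt m}.
\end{equation}

\emph{Inputs of small total variation.} For every $b\in\CC^m$ there is a real smooth function $\psi$ on $[0,2\pi]$, vanishing at both ends, such that
\begin{equation}\label{eq:sidon}
\int_0^{2\pi}e^{-p_\nu t}\psi(t)\,dt=b_\nu\quad\hbox{for all }\nu,\qquad\|\dot\psi\|_{L_1}\le C\omega\max_\nu|b_\nu| .
\end{equation}
This comes from the classical Riesz product. For $b\ne0$ put $b_\nu'=i\omega_\nu b_\nu/\pi$, $r=\max|b'_\nu|$ and
\[
\varphi(t)=r\prod_{\nu=1}^m\big(1+r^{-1}\Re(b_\nu'e^{i\omega_\nu t})\big)-r .
\]
There is no nontrivial relation $\sum k_\nu\omega_\nu=0$ with integers $|k_\nu|\le2$, as one sees by reducing modulo $3^{\nu+1}$ for the least $\nu$ with $k_\nu\ne0$. So, over $[0,2\pi]$, we have $\int\varphi=0$ and $\int\varphi e^{-i\omega_\nu t}=\pi b_\nu'$. The product is nonnegative, and hence $\|\varphi\|_{L_1}\le4\pi r$. Then $\psi(t)=e^t\int_0^t\varphi$ satisfies (\ref{eq:sidon}).

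Give the state space the norm $V(z)=\max_\nu\max(|\alpha_\nu|/m,|\beta_\nu|)$. We claim that every state $z$ can be written as
\begin{equation}\label{eq:steer}
z=\int_0^{2\pi}e^{-tA}Bu(t)\,dt,\qquad\max_j\|\dot u_j\|_{L_1}\le C\omega V(z),
\end{equation}
with $u$ absolutely continuous and zero at both ends. Choose $u_j$ by (\ref{eq:sidon}), with $b_j=\beta_j$ and $b_\nu=(\alpha_\nu-\beta_\nu)/(m-1)$ for $\nu\ne j$. These numbers have modulus at most $3V(z)$. The integral in (\ref{eq:steer}) then equals $z$, apart from an error $-\int te^{-p_\nu t}u_\nu\,dt$ in each coordinate $\alpha_\nu$. Integration by parts bounds this by $C\|\dot u_\nu\|_{L_1}/\omega\le CV(z)$. The error thus has norm at most $CV(z)/m\le V(z)/2$. Repeating the construction on the error and summing proves the claim.

\emph{The controller.} Let $h\le1$ and $\tau=T+h+2\pi$. At time $k\tau$ the controller reads the state and applies (\ref{eq:steer}) to $z=-e^{TA}x(k\tau)$. It sends the resulting input during the next $2\pi$ units of time, and sends zero for the rest of the period.

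Consider the first period, with $f=0$. If all delays were equal to $T$ we would have $x(\tau)=0$. In general, therefore,
\[
x(\tau)=\sum_j\int_T^\tau e^{(\tau-t)A}B_jw_j(t)\,dt,\qquad w_j(t)=u_j(t-\sigma_j(t))-u_j(t-T).
\]
Here $\tau-T\le8$ and $\|w_j\|_{L_1}\le h\|\dot u_j\|_{L_1}$. Each $\alpha_\nu$ is affected by $m$ inputs and each $\beta_\nu$ by only one, so $V(x(\tau))\le C\max_j\|w_j\|_{L_1}$. Also $V(e^{TA}z)\le e^T(1+T/m)V(z)$. Since $T\ge m$, we conclude that
\[
V(x(\tau))\le Ch\,\frac{\omega Te^T}m\,V(x(0)).
\]
For $h=cm/(\omega Te^T)$ the norm is at least halved in every period. A disturbance adds at most a fixed multiple of $\|f\|_\infty$ per period. So this $h$ is tolerated, and (\ref{eq:exgamma}) gives $h\gamma\ge c\sqrt m$.

2) Combine part 1) with Theorem~\ref{thm:lin}.

3) We have $a\le2\omega+8m$, so $\log N\le Cm$ when $T=m$. By (\ref{eq:exgamma}), the hypothesis of Theorem~\ref{thm:all}(1) holds for large $m$. Part 1) gives the stated bound.
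\end{proof}

The advantage comes from the Riesz product, which depends nonlinearly on the state. It lets one input act on $m$ modes at once with the total variation needed, up to a constant, for a single mode. It is total variation that determines the error caused by a varying delay.

\end{document}
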